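# The Reach of Dictionary Preconditioning: Greedy Algorithms versus Basis Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sensing dictionaries were introduced to help greedy algorithms cope with coherent dictionaries. This article determines how far preconditioning can take them. Our benchmark is the sparsity level $s$ up to which Basis Pursuit, or any other decoder, is stable for a given dictionary in dimension $d$. For every dictionary we construct a preconditioner with which Orthogonal Matching Pursuit (OMP) recovers all signals of sparsity up to about $s^2/d$. We then show that, up to logarithms, $s^2/d$ is the true limit. There are dictionaries for which every preconditioner leaves a signal of that sparsity on which OMP never selects a correct atom. In contrast, a relaxed Matching Pursuit with our preconditioner reaches a constant fraction of $s$ on every dictionary. Finally we show that general sensing dictionaries can outperform all preconditioners by a power of the dimension.

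## 1 Introduction

Sparse representations in redundant dictionaries are usually computed either by convex optimisation or greedily. For exact data the success of Basis Pursuit (BP) depends only on the kernel of the dictionary. Greedy algorithms also see the angles between the atoms, so an invertible deformation of the dictionary can ruin them while leaving BP untouched. Schnass and Vandergheynst [20] proposed to repair this by selecting atoms with a second dictionary, the sensing dictionary. To ask how complete the repair can be we need some notation.

A dictionary is a real $d\times N$ matrix $\Phi=[\varphi_1\dots\varphi_N]$ of rank $d<N$ with nonzero columns, and $R=N/d$ is its redundancy. For $x\in\mathbb R^N$ we write $x_I$ for its restriction to the index set $I$ and $\sigma_K(x)$ for its $\ell_1$-distance to the $K$-sparse vectors. The coordinate vectors are $\delta_i$, and $c,C$ denote positive absolute constants.

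A *sensing dictionary* is any $d\times N$ matrix $\Psi=[\psi_1\dots\psi_N]$. A *preconditioner* is an invertible $d\times d$ matrix $B$, and it gives rise to the sensing dictionary $\Psi=B^\star B\Phi$. Preconditioned OMP starts from $r=y$, $I=\emptyset$ and repeats the following steps as long as $r\neq0$.

> **Sensing:** $i=\arg\max_j|\langle\psi_j,r\rangle|$, with ties going to the smallest index.
>
> **Reconstruction:** $I=I\cup\{i\}$, $\quad\hat x=\arg\min_{\operatorname{supp}u\subset I}\|B(y-\Phi u)\|_2$, $\quad r=y-\Phi\hat x$.

This is ordinary OMP applied to $By$ and $B\Phi$, the transformed problem that motivates [20]. Our benchmark is the *stable sparsity level*
$$s=s(\Phi):=\min_{z\in\ker\Phi,\ z\ne0}\frac{\|z\|_1^2}{\|z\|_2^2}.\tag{1}$$
It is unchanged by preconditioning and satisfies $1\le s\le d+1$. The following known result, see [4, 13], says that $s$ measures what any decoder can stably achieve.

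**Theorem 1.** *If some map $\Delta$ satisfies $\|x-\Delta(\Phi x)\|_2\le A\,\sigma_K(x)/\sqrt K$ for all $x$, then $s\ge K/A^2$. Conversely, if $K\le s/16$, then BP satisfies this inequality with $A=1$.*

Gaussian dictionaries have $s\ge cd/\ln(eR)$ with probability tending to one as $d\to\infty$, and this order is the best possible [7, 8, 12]. We can now state our questions.

**Problem 1.** *Given only that a dictionary has stable sparsity level $s$, up to which sparsity can a preconditioned greedy algorithm be made to work?*

**Problem 2.** *Can general sensing dictionaries achieve more than preconditioners?*

Existing guarantees do not answer either question.

- The standard results for OMP assume low coherence [21] or good restricted eigenvalues [23] of the matrix actually used.
- Cross-coherence can be optimised by linear programming [11], and the coherence of $B\Phi$ has been optimised in [18]. For $R\ge2$ such criteria stop at sparsity of order $\sqrt d$.
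- The oblique pursuits of Lee, Bresler and Junge [15] go beyond $\sqrt d$, but their sensing dictionaries are constructed for particular random models.
- Cahill, Chen and Wang [2] showed that a kernel which is good for BP need not be the kernel of a matrix with a good restricted isometry constant.

Recent work on ill-conditioned sparse regression addresses different questions. It changes basis on the coefficient side [14], assumes random supports [3], or proves conditional hardness for a fixed inner product [16].

Our main result answers Problem 1 for OMP up to logarithmic factors.

**Theorem 2.**

*(a) Every dictionary has a preconditioner, computable in $O(Nd^2\ln(2R))$ arithmetic operations, with which OMP recovers all $K$-sparse signals for*
$$K\le c\,\frac{s^2}{d\ln(2d)}.$$

*(b) For all large $d$ and all $s_0$ with $C\le s_0\le cd/\ln d$ there is a dictionary of at most $d^{C}$ unit norm atoms with $s\ge s_0$ and the following property. For every preconditioner there is a signal of sparsity at most*
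$$\max\Big\{2,\ C\,\frac{s_0^2\ln d}{d}\Big\}$$
*on which OMP never selects an atom of the support, however long it runs.*

In Section 2 we construct the preconditioner. In Section 3 we prove a stable version of part (a) and explain the example behind part (b), whose analysis is deferred to the appendix. We also show that the loss from $s$ to $s^2/d$ disappears for a relaxed Matching Pursuit (MP). In Section 4 we turn to general sensing dictionaries and answer Problem 2. Section 5 discusses what remains open.

## 2 A Preconditioner for Every Dictionary

The number $s$ only constrains vectors in the kernel, whereas a greedy algorithm needs control of vectors that are close to the kernel. We therefore look for an inner product in which all atoms are short and every short signal has a representation of small $\ell_1$-norm. The smallest ellipsoid containing the vectors $\pm\varphi_i$ provides both, and a rough approximation of it is enough.

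### 2.1 An Algorithm for Calculating the Preconditioner

For positive weights $w$ define
$$W(w)=\sum_iw_i\varphi_i\varphi_i^\star,\qquad \ell_i(w)=\langle\varphi_i,W(w)^{-1}\varphi_i\rangle .$$
We use the averaged multiplicative iteration of Cohen, Cousins, Lee and Yang [5], and include its short analysis. Set $T=\lceil\log_2R\rceil$ and $w^0_i=1/N$.

1. For $k=0,\dots,T-1$ set $w_i^{k+1}=w_i^k\,\ell_i(w^k)/d$.
2. Set $\bar w=\frac1T\sum_{k<T}w^k$ and $w=\frac12(\bar w+w^0)$.
3. Choose $B$ with $B^\star B=(4d\,W(w))^{-1}$.

For any positive weights $v$ we have $\sum_iv_i\ell_i(v)=d$ and $v_i\ell_i(v)\le1$. Hence each $w^k$ sums to one and has entries at most $1/d$.

The function $1/\ell_i(v)=\min\{\langle h,W(v)h\rangle:\langle h,\varphi_i\rangle=1\}$ is concave in $v$. Comparing arithmetic and geometric means, we get
$$\frac1{\ell_i(\bar w)}\ge\Big(\prod_{k<T}\frac1{\ell_i(w^k)}\Big)^{1/T}=\frac1d\Big(\frac{w_i^0}{w_i^T}\Big)^{1/T}\ge\frac{R^{-1/T}}d\ge\frac1{2d}.$$
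Since $W(w)\succeq W(\bar w)/2$, it follows that $\ell_i(w)\le4d$. Thus the preconditioned dictionary $\Gamma=B\Phi=[\gamma_1\dots\gamma_N]$ satisfies
$$\|\gamma_i\|_2\le1,\qquad\sum_iw_i\gamma_i\gamma_i^\star=\frac{\mathbf I}{4d},\qquad\sum_iw_i=1,\qquad\frac1{2N}\le w_i\le\frac1d.\tag{2}$$
For $R\le2$ the weights are uniform, and $\Psi=B^\star B\Phi$ is a multiple of the canonical dual frame.

### 2.2 Worst Case Analysis of the Preconditioned Dictionary

Given $x\in\mathbb R^N$, put $f=\Gamma x$ and $x_i'=4d\,w_i\langle\gamma_i,f\rangle$. By (2) we have $\Gamma x'=f$ and $\sum_iw_i\langle\gamma_i,f\rangle^2=\|f\|_2^2/(4d)$. The Cauchy–Schwarz inequality and the bound $w_i\le1/d$ respectively give
$$\|x'\|_1\le2\sqrt d\,\|\Gamma x\|_2,\qquad\|x'\|_2\le2\|\Gamma x\|_2.\tag{3}$$
This is a quotient property of the kind that Wojtaszczyk [22] used for Gaussian matrices. Here it holds for every dictionary.

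Since $x-x'$ lies in the kernel, (1) and (3) yield
$$\|x\|_2\le2\|\Gamma x\|_2+\frac{\|x\|_1+2\sqrt d\,\|\Gamma x\|_2}{\sqrt s}.$$
We simplify this using $s\le2d$. If $x$ has at most $s/4$ nonzero entries, then $\|x\|_1/\sqrt s\le\|x\|_2/2$, and this term can be moved to the left. In the other direction, (2) implies $\|\Gamma x\|_2\le\|x\|_1$ and $\Gamma\Gamma^\star\preceq\frac R2\mathbf I$. Together these estimates prove the following theorem.

**Theorem 3.** *For all $x\in\mathbb R^N$,*
$$\|x\|_2\le\frac{\|x\|_1}{\sqrt s}+5\sqrt{\frac ds}\,\|\Gamma x\|_2.\tag{4}$$
*With $\kappa=100\,d/s$ and $U=\min\{R,s\}$, every $x$ with at most $s/4$ nonzero entries satisfies*
$$\kappa^{-1}\|x\|_2^2\le\|\Gamma x\|_2^2\le U\|x\|_2^2.\tag{5}$$

Note that the construction of $B$ does not require knowledge of $s$.

## 3 Preconditioning for (O)MP

### 3.1 Worst Case Analysis of Preconditioned OMP

The upper bound in (5) may be large. Fortunately, as discovered by Zhang [23], it enters the analysis of OMP only through a logarithm.

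**Theorem 4.** *Let $B$ be the preconditioner of Section 2, let $q=\lceil\kappa\ln(32\kappa U)\rceil$ and assume $K\le s/(40q)$. For every $x\in\mathbb R^N$ and $e\in\mathbb R^d$, after $8qK$ steps on $y=\Phi x+e$, or on stopping earlier, preconditioned OMP satisfies*
$$\|x-\hat x\|_2\le5\sqrt\kappa\,\Big(\frac{\sigma_K(x)}{\sqrt K}+\|Be\|_2\Big).$$
*In particular every exactly $K$-sparse signal is recovered.*

Since $\kappa U\le100d$, this contains Theorem 2(a). For a dictionary whose level $s$ has the optimal order $d/\ln(eR)$, it gives recovery up to sparsity of order $d/\ln^3(eR)$. If in addition the redundancy is bounded, OMP reaches a constant fraction of $d$, using $O(K)$ steps.

**Proof:** We first replace $x$ by a sparse vector, using Maurey's sampling argument. Let $v$ be $x$ with its $K$ largest entries removed, so that $\|v\|_1=\sigma:=\sigma_K(x)$. If $\sigma>0$, let $v'$ be the average of $K$ independent random vectors, each equal to $\sigma\operatorname{sgn}(v_i)\delta_i$ with probability $|v_i|/\sigma$. If $\sigma=0$, let $v'=0$.

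Both $\|v-v'\|_2^2$ and $\|\Gamma(v-v')\|_2^2$ have expectation at most $\sigma^2/K$. So for some outcome both are at most $2\sigma^2/K$. The vector $x^\sharp=x-v+v'$ is $2K$-sparse, and with $f=By$ we have
$$\|x-x^\sharp\|_2\le\eta,\qquad\|f-\Gamma x^\sharp\|_2\le\eta,\qquad\text{where }\eta:=\sqrt{2/K}\,\sigma+\|Be\|_2 .$$

From now on $r=f-\Gamma\hat x$ denotes the preconditioned residual. We follow the scheme of [23], see also [7], to show that $\|r\|_2^2\le5\eta^2$ within $8qK$ steps. All coefficient vectors that occur have at most $8qK+2K\le s/4$ nonzero entries, so (5) applies to them.

*One step.* Let $u$ be a restriction of $x^\sharp$ with at most $k$ nonzero entries outside the current set $I$. Suppose that $D:=\|r\|_2^2-\|f-\Gamma u\|_2^2>0$. Put $g=\Gamma(u-\hat x)\neq0$ and $M=\max_j|\langle\gamma_j,r\rangle|$. As $r$ is orthogonal to the selected atoms,
$$\sqrt D\,\|g\|_2\le\tfrac12\big(D+\|g\|_2^2\big)=\langle r,g\rangle\le M\sqrt k\,\|u-\hat x\|_2\le M\sqrt{\kappa k}\,\|g\|_2 .$$
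The next step lowers $\|r\|_2^2$ by at least $M^2\ge D/(\kappa k)$. Set $\Lambda=16\kappa U$. Then $qk$ steps divide the positive part of $D$ by at least $e^{q/\kappa}\ge2\Lambda$.

*One phase.* Call an atom missing if it lies in the support of $x^\sharp$ but not in $I$. If no atom is missing, then $\|r\|_2\le\eta$ and we are done. Otherwise we start a phase.

Let $u_l$ be the restriction of $x^\sharp$ to $I$ and the $2^l-1$ largest missing entries, or all of them if there are fewer. Put $\tau_l=\|x^\sharp-u_l\|_2$. Then
$$\|f-\Gamma u_l\|_2^2\le2\eta^2+2U\tau_l^2 .$$
Let $L\ge1$ be the first index with $\tau_L^2\le\tau_{L-1}^2/\Lambda$. Then $\tau_{L-1}>0$, so at least $2^{L-1}$ atoms are missing.

The phase consists of $L$ parts, where part $l$ has $q(2^l-1)$ steps. Its total length is at most $4q\,2^{L-1}$. Let $E_l$ be the positive part of $(\|r\|_2^2-2\eta^2)/(2U)$ after part $l$. Optimality of $\hat x$ on $I$, and the one-step estimate applied to $u_l$, give
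$$E_0\le\tau_0^2,\qquad E_l\le\tau_l^2+\frac{E_{l-1}}{2\Lambda}.$$
For $1\le l<L$ we have $\tau_{l-1}^2<\Lambda\tau_l^2$, so by induction $E_l\le2\tau_l^2$. Consequently $E_L\le2\tau_{L-1}^2/\Lambda$. At the end of the phase we thus have
$$\|r\|_2^2\le2\eta^2+\frac{\tau_{L-1}^2}{4\kappa}.\tag{6}$$

If fewer than $2^{L-1}$ missing atoms were selected during the phase, then
$$\tau_{L-1}^2\le\|x^\sharp-\hat x\|_2^2\le2\kappa\big(\|r\|_2^2+\eta^2\big).$$
Together with (6) this gives $\|r\|_2^2\le5\eta^2$, as required. Otherwise the phase used at most $4q$ steps for each missing atom that it found, and we start a new one.

*Conclusion.* The last phase uses at most $4q$ steps for each atom missing at its start. All phases together therefore take at most $4q\cdot2K$ steps. The residual norm never increases, so by (5)
$$\|x-\hat x\|_2\le\eta+(1+\sqrt5)\sqrt\kappa\,\eta .$$
The claim follows because $\kappa\ge50$. □

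### 3.2 A Dictionary that Defeats Every Preconditioner

One might suspect that the factor $d/s$ lost in Theorem 4 is due to our choice of $B$, or to stopping OMP too early. The next theorem shows that it is due to neither.

**Theorem 5.** *Let $d$ be sufficiently large and let $K,m$ be integers with*
$$K\ge2,\qquad m\ge100K,\qquad m^2\ln d\le Kd .$$
*There is a dictionary of at most $d^C$ unit norm atoms with $cm\le s(\Phi)\le2m$ and the following property. For every preconditioner there is a $K$-sparse signal on which OMP reaches zero residual without ever selecting an atom of the support.*

Theorem 2(b) follows by taking $m=\lceil s_0/c\rceil$ and $K=\max\{2,\lceil m^2\ln d/d\rceil\}$. The proof is in the appendix, but its idea is quickly described.

Each signal has a second representation by a chain of $m$ nearly cancelling atoms. This representation has a large $\ell_1$-norm, so BP is not tempted by it. For OMP, however, projecting out one link of the chain exposes the next, which is then more attractive than any correct atom. Misleading a greedy algorithm by a sequence of decoys in one fixed inner product is a classical device, see for instance [6].

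The difficulty is to do this for all inner products at once. We place many independent random copies of the configuration in the same space. For any fixed $B$, however badly conditioned, a typical copy either follows its chain or is distracted by atoms of other copies. A preconditioner has only $d^2$ parameters, and these are too few to rescue every copy.

### 3.3 Worst Case Analysis of Relaxed MP

The chain exploits the fact that a projection can create large coefficients. We can prevent this by using the relaxed greedy algorithm of DeVore and Temlyakov [6], restarted after pruning. Combining ellipsoidal rounding with first order methods is an established technique in optimisation, see Nesterov [17].

We start from $\hat x=0$ and a radius $\alpha=\alpha_0$. In each round we set $u=0$ and do the following for $t=1,\dots,n$.

> **Sensing:** $r=y-\Phi(\hat x+u)$, $\quad i=\arg\max_j|\langle\psi_j,r\rangle|$.
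>
> **Reconstruction:** $u=(1-\frac1t)\,u+\frac\alpha t\operatorname{sgn}\langle\psi_i,r\rangle\,\delta_i$.

At the end of the round we replace $\hat x$ by the $K$ largest entries of $\hat x+u$ and halve $\alpha$.

**Theorem 6.** *Assume that $\|z_J\|_1\le\rho\|z\|_1$ for all $z\in\ker\Phi$ and $|J|\le2K$, where $\rho\le1/16$. Let $\Psi$ be the sensing dictionary of Section 2 and let $n\ge2^{13}(\rho^2d+2K)$. If $y=\Phi x$ and $\alpha_0\ge\|x\|_1$, then after $k$ rounds*
$$\|x-\hat x\|_1\le\max\{2^{-k}\alpha_0,\ 40\,\sigma_K(x)\}.$$
*The assumption holds with $\rho=\sqrt{2K/s}$ whenever $K\le s/512$. In that case $O(Kd/s)$ steps per round suffice.*

**Proof:** Consider a round that starts with $\|x-\hat x\|_1\le\alpha$. Then $f=\Gamma(x-\hat x)$ lies in the convex hull of the vectors $\pm\alpha\gamma_j$.

Let $r_t=f-\Gamma u$ after step $t$, and let $g_t=\alpha\operatorname{sgn}\langle\gamma_i,r_{t-1}\rangle\gamma_i$ be the vector chosen in that step. Then
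$$t\,r_t=(t-1)r_{t-1}+(f-g_t),\qquad\langle r_{t-1},f-g_t\rangle\le0,\qquad\|f-g_t\|_2\le2\alpha .$$
Hence $t^2\|r_t\|_2^2\le4\alpha^2t$. At the end of the round $z=x-\hat x-u$ therefore satisfies $\|z\|_1\le2\alpha$ and $\|\Gamma z\|_2\le2\alpha/\sqrt n$.

Let $z'$ be associated with $z$ as in (3), and apply the assumption to $z-z'$. For $|J|\le2K$ we get
$$\|z_J\|_1\le\rho\|z\|_1+2\big(\rho\sqrt d+\sqrt{2K}\big)\|\Gamma z\|_2\le\frac\alpha8+\frac\alpha{16}.$$

Let $S$ and $S'$ index the $K$ largest entries of $x$ and of $\hat x+u$. The vector $\hat x+u$ has at least as much $\ell_1$-mass on $S'\setminus S$ as on $S\setminus S'$. So the error after pruning is
$$\|z_{S'}\|_1+\sigma_K(x)+\|x_{S\setminus S'}\|_1-\|x_{S'\setminus S}\|_1\le\sigma_K(x)+2\|z_{S\cup S'}\|_1\le\sigma_K(x)+\frac{3\alpha}8 .$$
This is at most $\alpha/2$ as long as $\alpha\ge8\sigma_K(x)$.

The first round with $\alpha<8\sigma_K(x)$ thus starts with error at most $\alpha$. Any round moves $\hat x$ by at most twice its radius, so all later errors are at most $5\alpha\le40\sigma_K(x)$. The last statement of the theorem follows from $\|z_J\|_1\le\sqrt{2K}\|z\|_2$ and (1). □

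Under the assumption of the theorem a $K$-sparse $x$ is the representation of $y$ with least $\ell_1$-norm. By (3) we may then take $\alpha_0=2\sqrt d\,\|By\|_2$.

## 4 General Sensing Dictionaries

We now drop the requirement $\Psi=B^\star B\Phi$. The first statement of the next theorem is the linear programming duality used by Juditsky and Nemirovski [11]. Its two consequences follow from the analyses in [20] and [19].

**Theorem 7.** *Every dictionary has a sensing dictionary, computable by linear programming, such that all entries of $\Psi^\star\Phi-\mathbf I$ have modulus at most $1/\sqrt s$. With this sensing dictionary:*

*(a) (O)MP selects only correct atoms for every signal of sparsity $K<\sqrt s/2$.*

*(b) For every support of size $K\le s/(16\ln N)$, and coefficients of equal modulus with independent random signs, thresholding finds the support with probability at least $1-2/N$.*

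**Proof:** On the kernel we have $|z_i|\le\|z\|_1/\sqrt s$. By the Hahn–Banach theorem there is a vector $h$ with $\|h\|_\infty\le1/\sqrt s$ such that $\delta_i-h$ is orthogonal to the kernel. Hence $\delta_i-h=\Phi^\star\psi_i$ for some $\psi_i$. Such a $\psi_i$ is found by minimising $\|\delta_i-\Phi^\star\psi\|_\infty$.

For (a), suppose that only correct atoms have been selected so far. Then the residual is $\Phi v$ with $v$ supported on the true support. If $v\neq0$,
$$\|\Psi^\star\Phi v-v\|_\infty\le K\|v\|_\infty/\sqrt s<\|v\|_\infty/2,$$
so the next atom is correct as well.

For (b), scale the coefficients to modulus one. By Hoeffding's inequality, $\|\Psi^\star\Phi x-x\|_\infty<1/2$ except with probability $2Ne^{-s/(8K)}\le2/N$. □

Combining this with Theorem 5 for $K=2$ and $m=\lfloor\sqrt{2d/\ln d}\rfloor$ answers Problem 2.

**Corollary 1.** *For all large $d$ there is a dictionary of polynomial size with the following two properties. With every preconditioner, OMP misses both atoms of some $2$-sparse signal. With a suitable sensing dictionary, it selects only correct atoms for all signals of sparsity up to $c(d/\ln d)^{1/4}$.*

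It is natural to hope that a better choice of $\Psi$ would make $\Psi^\star\Phi$ close to the identity on all supports of size comparable to $s$. The pursuits of [15] would then always apply. Following [15], let $\theta_k$ be the largest spectral norm of a $k\times k$ principal submatrix of $\Psi^\star\Phi-\mathbf I$. Theorem 7 gives $\theta_k\le k/\sqrt s$. The order $\sqrt s$ cannot be improved, even for optimal dictionaries.

**Proposition 1.** *For every $\theta\in(0,1)$ and all large $n$ there is a dictionary with $N=n^2$ atoms and $s\ge c(\theta)N$ such that $\theta_{2n}\ge\theta$ for every sensing dictionary.*

**Proof:** By Kashin's theorem [12] there is a subspace $E\subset\mathbb R^n$ of dimension $k=\lceil\theta n\rceil$ on which $\|z\|_1\ge a\sqrt n\|z\|_2$, with $a=a(\theta)>0$. Let $\Phi$ have kernel $E\otimes E$, the space of matrices $Z$ whose rows and columns lie in $E$. As in [10],
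$$\sum_{i,j}|Z_{ij}|\ge a\sqrt n\sum_i\|Z_{i\cdot}\|_2\ge a\sqrt n\Big(\sum_j\|Z_{\cdot j}\|_1^2\Big)^{1/2}\ge a^2n\|Z\|_F ,$$
so $s\ge a^4N$.

Let $P$ be the orthogonal projection onto $E$, and put $x_{ij}=P\delta_i\otimes\delta_j$ and $u_{ij}=\delta_i\otimes P\delta_j$. These two vectors are jointly supported on at most $2n$ indices. The matrix $\sum_{ij}x_{ij}u_{ij}^\star=P\otimes P$ is annihilated by $\Phi$. Therefore
$$k^2=\sum_{ij}\langle u_{ij},(\mathbf I-\Psi^\star\Phi)x_{ij}\rangle\le\theta_{2n}\sum_{ij}\|u_{ij}\|_2\|x_{ij}\|_2\le\theta_{2n}\,kn .\qquad\square$$

## 5 Discussion, Conclusions & Future Work

We have compared greedy algorithms with the best stable decoder on an arbitrary dictionary. One preconditioner, computed once, brings relaxed MP within a constant factor of that decoder and OMP within a factor of about $d/s$. For OMP this factor is unavoidable. The projection step, which usually makes OMP the stronger algorithm, is the source of its worst case weakness here.

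The same preconditioner also serves BP with noisy data, an extension asked about in [20]. Suppose $y=\Phi x+e$ with $\|Be\|_2\le\eta$, and let $\hat x$ minimise the $\ell_1$-norm subject to $\|B(y-\Phi\hat x)\|_2\le\eta$. The error $z=\hat x-x$ obeys $\|z\|_1\le2\sqrt K\|z\|_2+2\sigma_K(x)$. For $K\le s/16$, inequality (4) then gives
$$\|z\|_2\le4\sigma_K(x)/\sqrt s+20\sqrt{d/s}\,\eta .$$

Our results have several limitations. The two parts of Theorem 2 differ by a factor $\ln^2d$. The constants have not been optimised, and we make no numerical claims. Noise is measured after preconditioning, and $B$ may amplify it.

Moreover, Theorem 5 concerns OMP on $B\Phi$ for arbitrary $B$. It does not cover an additional rescaling of the individual atoms, such as renormalising the vectors $B\varphi_i$, nor general sensing dictionaries. For general sensing dictionaries, Theorems 4 and 7 together reach sparsity $\max\{\sqrt s,\,s^2/d\}$ up to a logarithm. Whether OMP can always be pushed beyond this level is the main question left open.

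## A Proof of Theorem 5

Set $\varepsilon=\sqrt{K/m}\le1/10$ and $\lambda=3\sqrt{\ln d}$, and note that $m\le d$. Throughout, $o(1)$ refers to $d\to\infty$, uniformly in $K$ and $m$. All events below are semialgebraic and hence measurable.

A *block* is built from independent standard Gaussian vectors $g_1,\dots,g_K,h_1,\dots,h_m$ in $\mathbb R^d$. With $h_0=0$ and $\bar g=\frac1K\sum_ig_i$, its *signal*, *targets* and *links* are
$$y=\sum_{j=1}^mh_j,\qquad a_i=g_i-\bar g+\frac y{10m},\qquad b_j=h_j-(1-\varepsilon)h_{j-1}.$$
The signal is a multiple of $a_1+\dots+a_K$, so it is $K$-sparse with the targets as its support.

We call a block *regular* if all its targets and links have norm in $[\sqrt d/2,2\sqrt d]$. Each of them is an isotropic Gaussian vector with coordinate variance in $[1/2,2]$. So a block is regular except with probability $e^{-cd}$.

The dictionary $\Phi$ consists of the normalised targets and links of $J=d^{2030}$ independent blocks. We list the atoms in lexicographic order, so that ties are broken in the same way in every subdictionary. Almost surely $\Phi$ has rank $d$, and with probability $1-o(1)$ all blocks are regular.

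**Lemma 1.** *With probability $1-o(1)$ we have $cm\le s(\Phi)\le2m$.*

**Proof:** If all blocks are regular, normalising changes $s$ by a factor of at most $16$ and does not change supports. So we work with the unnormalised atoms.

Consider one block, with coefficients $z=(p,q)$ on its targets and links. Let $\bar p$ be the mean of $p$, and let $(Dq)_j=q_j-(1-\varepsilon)q_{j+1}$, where $q_{m+1}=0$. The resulting coefficients on the vectors $g_i$ and $h_j$ are
$$Az=\Big(p-\bar p\mathbf 1,\ Dq+\frac{\varepsilon^2}{10}\bar p\mathbf 1\Big).$$
We have $\|Az\|_1\le3\|z\|_1$, and a Neumann series gives $\|D^{-1}\|_{2,2}\le1/\varepsilon$.

The vector $z^\circ=(\mathbf 1,-\frac{\varepsilon^2}{10}D^{-1}\mathbf 1)$ lies in the kernel of $A$. It has at most $2m$ entries, which proves the upper bound.

The $j$th entry of $D^{-1}\mathbf 1$ is $(1-(1-\varepsilon)^{m-j+1})/\varepsilon$. It is at most $1/\varepsilon$. Since $\varepsilon m\ge2$, it is at least $1/(2\varepsilon)$ for at least $m/2$ indices. Therefore
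$$\|z^\circ\|_1\ge\frac{\sqrt{Km}}{40},\qquad\|z^\circ\|_2^2\le1.01K,\qquad\|z^\circ\|_2\le\frac{41}{\sqrt m}\|z^\circ\|_1 .$$

Write $z=\bar pz^\circ+z'$. If $Az=(v_1,v_2)$, then $z'=(v_1,D^{-1}v_2)$, so $\|z'\|_2\le\|Az\|_2/\varepsilon$. Also $\|\bar pz^\circ\|_1\le\|z\|_1+\sqrt{2m}\|z'\|_2$. Combining these estimates gives
$$\|z\|_2\le\frac{41}{\sqrt m}\|z\|_1+\frac{59}\varepsilon\|Az\|_2.\tag{7}$$
By Minkowski's inequality, (7) remains true for coefficient vectors on the whole dictionary, with $A$ acting blockwise.

If $z$ lies in the kernel of the dictionary, then $Az$ lies in the kernel of the $d\times N$ Gaussian matrix formed by all the $g_i$ and $h_j$. By the bound for Gaussian dictionaries quoted after Theorem 1, with probability $1-o(1)$ all such $z$ satisfy
$$\frac{\|Az\|_2}\varepsilon\le\frac C\varepsilon\sqrt{\frac{\ln d}d}\,\|z\|_1=C\sqrt{\frac{m\ln d}{Kd}}\,\|z\|_1\le\frac C{\sqrt m}\|z\|_1 .$$
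Inserting this into (7) finishes the proof. □

The next lemma treats one block and one preconditioner. We call a finite set $F$ of unit vectors *rich* if for every unit vector $\nu$ there is a $\varphi\in F$ with $|\langle\nu,\varphi\rangle|\ge15\lambda/(2\sqrt d)$.

**Lemma 2.** *Fix a rich set $F$ and a preconditioner $B$, and draw one block. Run preconditioned OMP on its signal, in the dictionary formed by $F$ and the normalised block. With probability at least $1/2$ no target is ever selected.*

**Proof:** For a residual $r\ne0$ call $\nu=B^\star Br/\|B^\star Br\|_2$ the sensing direction. OMP selects the atom most correlated with $\nu$, and $\nu$ is orthogonal to all atoms selected before. As $F$ spans $\mathbb R^d$, the selected atoms are linearly independent. Every run therefore reaches zero residual within $d$ steps.

We compare the true run with a *restricted run*, which proceeds in stages $j=1,\dots,m$. In stage $j$ only the atoms of $F$ and the link $b_j$ are eligible, and the stage ends when $b_j$ is selected. Once $b_m$ has been selected the residual is zero.

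The state of the restricted run at the start of stage $j$ is determined by $y,h_1,\dots,h_{j-1}$. Continue from this state using only atoms of $F$. This produces at most $d$ sensing directions, again determined by $y,h_1,\dots,h_{j-1}$. They include all directions that the restricted run meets in stage $j$.

Let $\bar h$ be the mean of $h_j,\dots,h_m$. The vectors
$$h_l-\bar h\quad(l\ge j),\qquad g_i-\bar g\quad(i\le K)\tag{8}$$
are centred Gaussians with covariance at most $\mathbf I$, and they are independent of $y,h_1,\dots,h_{j-1}$. Take a union bound over stages, directions and vectors. Except with probability
$$m\cdot d\cdot(m+K)\cdot2e^{-\lambda^2/2}\le4d^{-3/2},$$
in every stage all inner products between its sensing directions and its vectors (8) have modulus at most $\lambda$. Assume that this holds and that the block is regular.

Let $\nu$ be a direction met in stage $j$, and put $\beta=\langle\nu,\bar h\rangle$. Since $\nu$ is orthogonal to $b_1,\dots,b_{j-1}$, it is orthogonal to $h_1,\dots,h_{j-1}$. Hence $\langle\nu,y\rangle=(m-j+1)\beta$, and
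$$|\langle\nu,b_j\rangle|\ge|\beta|-\lambda,\qquad|\langle\nu,b_l\rangle|\le\varepsilon|\beta|+2\lambda\ \ (l>j),\qquad|\langle\nu,a_i\rangle|\le\frac{|\beta|}{10}+\lambda .$$
After normalisation, every ineligible atom thus has correlation at most
$$\frac{0.4|\beta|+8\lambda}{2\sqrt d}.$$
Since $F$ is rich, some eligible atom has correlation at least
$$\frac{\max\{|\beta|-\lambda,\ 15\lambda\}}{2\sqrt d}.$$
The second quantity is strictly larger, as one sees by separating the cases $|\beta|\le15\lambda$ and $|\beta|>15\lambda$. By induction on the steps, the true run coincides with the restricted run, which selects no target. □

To make this uniform in $B$ we combine two standard facts. The first is Warren's bound, in the form given in [9]: $Q\ge v$ real polynomials of degree at most $\Delta$ in $v$ variables have at most $(8e\Delta Q/v)^v$ sign patterns, zeros included. The second is the $\varepsilon$-net theorem [1]: if a family of sets has at most $\Pi$ traces on any $2n$ points and $n\ge8/p$, then $n$ independent samples meet every member of probability at least $p$, except with probability $2\Pi\,2^{-pn/2}$. Together they give the following statement.

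**Lemma 3.** *Let $(\mathcal C_\omega)$ be a family of sets of probability at least $p$, indexed by a subset of $\mathbb R^v$. Suppose that for each fixed point, membership in $\mathcal C_\omega$ is determined by the signs of $Q\ge v$ polynomials in $\omega$ of degree at most $\Delta$. If $n\ge8/p$, then $n$ independent samples meet every $\mathcal C_\omega$, except with probability*
$$2(16e\Delta Qn)^v\,2^{-pn/2}.$$

We can now prove Theorem 5. Say that $B$ *finds* a block in a given dictionary if preconditioned OMP, run on the signal of that block, selects one of its targets. Let $\mathcal E$ be the event that some $B$ finds every block in $\Phi$. By Lemma 1 it suffices to show that $\mathbb P(\mathcal E)=o(1)$.

*Decoupling the blocks.* Put $n=d^4$. For a set $\mathcal J$ of $n$ blocks, let $F_{\mathcal J}$ consist of the atoms of all the other blocks. Let $\mathcal E_{\mathcal J}$ be the event that some $B$ finds each block of $\mathcal J$ in the dictionary formed by that block and $F_{\mathcal J}$.

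Suppose $\mathcal E$ occurs, and fix a corresponding $B$. Each of the $J$ runs selects atoms from at most $d$ blocks. For a uniformly random $\mathcal J$, the probability that the run of one block of $\mathcal J$ uses an atom of another block of $\mathcal J$ is at most $Jd(n/J)^2\le1/2$.

Deleting unused atoms does not change a run. So $\mathcal E_{\mathcal J}$ occurs for at least half of all sets $\mathcal J$. Since the blocks are exchangeable,
$$\mathbb P(\mathcal E)\le2\,\mathbb P(\mathcal E_{\mathcal J})\tag{9}$$
for any fixed $\mathcal J$.

*The remaining blocks are rich.* Their first links $b_1=h_1$ are $J-n\ge d^{2029}$ independent standard Gaussian vectors. For a unit vector $\nu$ and large $d$, the half-space $\{h:\langle\nu,h\rangle\ge15\lambda\}$ has probability at least $p=d^{-2025}$. Apply Lemma 3 with $v=Q=d$ and $\Delta=1$. With probability $1-o(1)$ every such half-space contains one of the first links. If moreover these blocks are regular, then $F_{\mathcal J}$ is rich.

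*Counting preconditioners.* Condition on a rich $F_{\mathcal J}$. The $n$ blocks of $\mathcal J$ are still independent. A run depends on $B$ only through $M=B^\star B\in\mathbb R^{d^2}$. Let $\mathcal C_M$ be the set of blocks that $B$ does not find when they are adjoined to $F_{\mathcal J}$. By Lemma 2 it has probability at least $1/2$.

Fix a block and a linearly independent set $I$ of atoms. The corresponding residual is
$$r_I=y-\Phi_I(\Phi_I^\star M\Phi_I)^{-1}\Phi_I^\star My .$$
Whether it vanishes does not depend on $M$. The expression
$$P_{I,k}(M)=\det(\Phi_I^\star M\Phi_I)\,\langle M\varphi_k,r_I\rangle$$
is a polynomial in $M$ of degree at most $d+1$. The entire run is determined by the signs of the polynomials $P_{I,k}^2-P_{I,l}^2$, and there are at most $N^{d+3}$ of them.

We apply Lemma 3 with $p=1/2$, $v=d^2$, $\Delta=2d+2$ and $Q=N^{d+3}$. Except with probability
$$\exp\big(O(d^3\ln d)\big)\,2^{-d^4/4}=o(1),$$
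every $\mathcal C_M$ contains a block of $\mathcal J$. Hence $\mathbb P(\mathcal E_{\mathcal J})=o(1)$, and (9) completes the proof. □
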